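# Riemannian Proximal Policy Optimization on Concave Rewards: A Sharp Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the stationarity guarantee of Riemannian proximal policy optimization can be improved to optimality. We consider one state, one Gaussian component and a concave reward, with every Kullback–Leibler proximal problem solved exactly. In dimension three or more, convergence to the optimum is guaranteed for rewards whose gradient has modulus of continuity $\omega$ if and only if $\int_0^1 du/\omega(u)=\infty$. In particular, for a strongly concave reward whose gradient is Hölder continuous of every order below one, an open set of initial policies converges to a wrong action. For smooth strongly concave rewards with condition number $\kappa$, the worst-case gap after $k$ updates is $k^{-\Theta(1/\kappa)}$. Both lower bounds also hold for every bounded schedule of trust-region radii.

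## 1 Introduction

Policy search for continuous control often uses a Gaussian policy and limits each update by a Kullback–Leibler (KL) divergence (Peters et al., 2010; Schulman et al., 2015). Wang et al. (2020) cast such updates as optimization on a manifold of positive definite matrices. Their Riemannian proximal policy optimization (RPPO) maximizes a surrogate return minus a proximity penalty, which may be Euclidean, KL, Jensen–Shannon or Wasserstein. Their convergence theorem asserts monotone objective values, square-summable gradients and criticality of limit points.

For a concave reward one would expect more. The expected reward is concave in the mean and a square root of the covariance (Challis and Barber, 2013). A Euclidean penalty in those variables therefore gives a gap of $O(1/k)$ (Güler, 1991). KL updates over all distributions also succeed, since they produce Gibbs distributions of decreasing temperature.

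For Gaussian KL updates, the variance may vanish before the mean arrives. This concern motivated entropy constraints and separate trust regions for the mean and covariance (Abdolmaleki et al., 2015, 2018). Collapse is known for selection-based updates with large steps (see Ollivier et al., 2017). Convergence is known for natural gradient methods on quadratic objectives (Akimoto, 2012; Beyer, 2014). It is also known for Gaussian variational inference with smooth strongly log-concave targets, where an entropy term keeps the covariance nondegenerate (arXiv:2612.16109). To our knowledge, neither a counterexample nor a sharp convergence condition was known for exact, unregularized updates on concave rewards.

In this paper we show that the sharp condition is the integral condition of Osgood (1898), familiar from uniqueness for differential equations. We also show that, for Lipschitz gradients, the condition number enters the exponent of the convergence rate. Both lower bounds come from a quadratic with a thin spiral groove that attracts the iterates.

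The example is in the spirit of the counterexamples of McKinnon (1998) for Nelder–Mead, Mascarenhas (2004) for BFGS, and Bolte and Pauwels (2022) for several convex methods. As in those works, the objective is built around a chosen trajectory.

## 2 Preliminaries

### 2.1 Reinforcement learning

We use a Markov decision process with one state, actions $a\in\mathbb R^d$, and reward $-f(a)$. Visit frequencies do not depend on the policy, so the RPPO surrogate equals the true return. For $\theta=(\mu,\Sigma)$, put

$$F(\theta)=\mathbb E_{a\sim\mathcal N(\mu,\Sigma)}f(a),\qquad \mathcal E(\theta)=F(\theta)-\min f .$$

With discount factor $\gamma$, the loss of return is $\mathcal E(\theta)/(1-\gamma)$.

Write $P=\Sigma^{-1}$, $g=\nabla_\mu F$ and $H=\nabla_\mu^2F$. Differentiating the Gaussian density gives, with $n\sim\mathcal N(0,I)$,

$$g=\mathbb E\,\nabla f(\mu+\Sigma^{1/2}n),\qquad H=P^{1/2}\,\mathbb E\big[n\,\nabla f(\mu+\Sigma^{1/2}n)^\top\big],\qquad \nabla_\Sigma F=\tfrac12H. \tag{1}$$

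If $f$ is convex, then $H\succeq0$ and $F(\theta)\ge f(\mu)$.

### 2.2 Riemannian space

Fix $c>0$ and give the Gaussians the metric

$$d\mu^\top P\,d\mu+\tfrac1{2c}\operatorname{tr}\big((P\,d\Sigma)^2\big).$$

For $c=1$ this is the Fisher metric. It is induced by the affine-invariant metric on the augmented covariance matrices used by Wang et al. (Calvo and Oller, 1990). A smaller $c$ makes the covariance learn more slowly than the mean. The Riemannian gradient satisfies

$$\|\operatorname{grad}F\|^2=g^\top\Sigma g+\tfrac c2\operatorname{tr}\big((\Sigma H)^2\big).$$

## 3 Updating a Gaussian policy with a KL penalty

The divergence associated with this metric is

$$\mathrm{KL}_c(\theta',\theta)=\tfrac12(\mu'-\mu)^\top P(\mu'-\mu)+\tfrac1{2c}\big(\operatorname{tr}P\Sigma'-\log\det P\Sigma'-d\big).$$

For $c=1$ it equals $\mathrm{KL}(\pi_{\theta'}\|\pi_\theta)$. The *proximal step* of size $\alpha_k>0$ is

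$$\theta_{k+1}=\arg\min_{\theta}\ F(\theta)+\alpha_k^{-1}\mathrm{KL}_c(\theta,\theta_k). \tag{2}$$

The *constant-penalty iteration* uses $\alpha_k=1/\beta$. It is RPPO with one component, squared proximity measure $2\mathrm{KL}_c$, and an exact inner solver.

Our lower bounds cover more methods. A *run of radius $\Delta$* is any sequence in which $\theta_{k+1}$ minimizes $F$ over $\{\mathrm{KL}_c(\cdot,\theta_k)\le\Delta_k\}$ for some $\Delta_k\in[0,\Delta]$. The radii may be chosen adaptively. For example, using the squared penalty $\frac\beta2\mathrm{KL}_c^2$ gives a run of radius $\sqrt{2\mathcal E(\theta_0)/\beta}$.

## 4 Limits of the Riemannian proximal method

### 4.1 The threshold for convergence

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,1]$ that vanishes only at $0$.

**Assumption 1.** (a) The function $f$ is convex, differentiable and tends to infinity at infinity. (b) There is a constant $B$ such that $|\nabla f(a)-\nabla f(a')|\le B\,\omega(|a-a'|)$ whenever $|a-a'|\le1$.

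**Lemma 1.** Under Assumption 1, problem (2) has a unique solution, which is continuous in $\alpha_k$. It satisfies

$$\mu_{k+1}=\mu_k-\alpha_k\Sigma_kg_{k+1},\qquad P_{k+1}=P_k+c\alpha_kH_{k+1}, \tag{3}$$

$$F(\theta_k)-F(\theta_{k+1})\ge\alpha_k^{-1}\mathrm{KL}_c(\theta_{k+1},\theta_k)\ge\tfrac{\alpha_k}2\|\operatorname{grad}F(\theta_{k+1})\|^2. \tag{4}$$

For $c=1$, equations (3) are the recursion of Lambert et al. (2022). Inequality (4) gives monotone values and square-summable gradients under a constant penalty. The next theorem says when optimality follows.

**Theorem 1.** Fix $c>0$ and a modulus $\omega$.

(a) Suppose $\int_0^1du/\omega(u)=\infty$. Under Assumption 1, the constant-penalty iteration satisfies $\mathcal E(\theta_k)\to0$ for every $d$, $\beta$ and $\theta_0$.

(b) Suppose $\int_0^1du/\omega(u)<\infty$ and $d\ge3$. There are a strongly convex $f$ satisfying Assumption 1 and a point $a_\infty$ with $\nabla f(a_\infty)\ne0$, such that $f$ is $C^\infty$ away from $a_\infty$ and the following holds. For all $\beta,\Delta>0$, there is a nonempty open set of initial policies from which the constant-penalty iteration and every run of radius $\Delta$ satisfy

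$$\tfrac14\le\mathcal E(\theta_k)\le1\quad\text{for all }k .$$

From this set, the constant-penalty iteration has $\mu_k\to a_\infty$ and $\Sigma_k\to0$.

Lemma 1 and Theorem 1 are proved in the Appendix.

### 4.2 Lower bound on the rate of improvement

We say that $f$ has *condition number at most $\kappa$* if, for some $m>0$, it is $m$-strongly convex and its gradient is $\kappa m$-Lipschitz.

**Theorem 2.** Fix $c>0$.

(a) If $f$ has condition number at most $\kappa$, where $\kappa>1/c$, then the constant-penalty iteration satisfies $\mathcal E(\theta_k)=O(k^{-1/(c\kappa)})$.

(b) For $d\ge3$ there is $C_1=C_1(c,d)$ such that, for every $\kappa\ge C_1$, some $f$ of condition number at most $\kappa$ has the following property. For all $\beta,\Delta>0$, there is a nonempty open set of initial policies from which the constant-penalty iteration and every run of radius $\Delta$ satisfy

$$\liminf_{k\to\infty}k^{C_1/\kappa}\,\mathcal E(\theta_k)>0 .$$

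Thus, as $\epsilon\to0$, the constant-penalty iteration needs $(1/\epsilon)^{\Theta(\kappa)}$ updates in the worst case to reach a gap $\epsilon$. The proof is in the Appendix.

### 4.3 Construction of the reward

Let $t_{k+1}=t_k+\alpha_k$ and $\Pi_k=P_k/t_k$. For a narrow Gaussian, (3) is close to the following system in the time variable $\log t$:

$$\dot\mu=-\Pi^{-1}\nabla f(\mu),\qquad \dot\Pi=c\nabla^2f(\mu)-\Pi. \tag{5}$$

The precision accumulates past curvature. A thin groove along the path adds curvature without changing the gradient on the path. If the path keeps turning, this stored curvature resists later motion.

We choose small constants $\Omega$ and then $\delta$, depending only on $c$ and $d$. A *profile* is a smooth function $\psi:[0,\infty)\to(0,\delta]$ with $|\psi^{(j)}|\le\delta\psi$ for $1\le j\le10$. Set

$$b=(2+c)\Omega^2,\qquad Y(s)=\exp\Big(-b\int_0^s\psi\Big),\qquad R=\sqrt\psi\,Y,\qquad Y_\infty=\lim_{s\to\infty}Y(s).$$

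Identify $\mathbb R^d$ with $\mathbb C\times\mathbb R^{d-3}\times\mathbb R$, and call the last coordinate $y$ the *height*. The spiral is

$$\Gamma(s)=(X(s),0,Y(s)),\qquad X=Re^{i\varphi},$$

where $\varphi(0)=0$ and $\varphi'>0$ is defined by

$$(2+c)R^2\varphi'^2=R(R''-R')+Y(Y''-Y')-(1+c)(R'^2+Y'^2). \tag{6}$$

**Lemma 2.** For every profile, the right side of (6) is positive, and there is a $\frac12$-strongly convex function $f(a)=\frac12|a|^2+p(a)$ with these properties.

(a) The function $p$ is $C^1$, with $0\le p\le\frac18$ and $|\nabla p|\le1$. It vanishes unless $Y_\infty<y<Y(1)$, and it is smooth off the hyperplane $y=Y_\infty$. In particular, $\min f=f(0)=0$.

(b) At height $Y(s)$, the function $p$ vanishes unless $|a-\Gamma(s)|\le R(s)$, and

$$\|\nabla^2p\|\le C_0/\psi(s),\qquad |\nabla p|\le Be^{-\sqrt\delta\,s/2}.$$

Here $C_0$ depends only on $c,d$, while $B$ may depend on the profile.

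(c) There are matrices $\Pi_*(s)\succ0$ such that $(\Gamma,\Pi_*)$ solves (5) for all large $s$.

The next lemma shows that this solution traps the actual iterates. A step of size zero means no move.

**Lemma 3.** Let $f$ be the function constructed in Lemma 2. For every sufficiently large $t_0$, there is a nonempty open set $U\subset\{\mathcal E\le1\}$ with these properties.

(a) If $\theta_0\in U$ and (3) holds with $0\le\alpha_k\le t_k^{2/3}$, then $\mu_k$ has height $Y(s_k)$, where

$$|s_k-\log t_k|\le1,\qquad |\mu_k-\Gamma(s_k)|\le R(s_k),\qquad \|\Sigma_k\|\le t_k^{-1/2}.$$

The same holds if (3) uses $(g_k,H_k)$ in place of $(g_{k+1},H_{k+1})$.

(b) If $t_0$ is also large in terms of $\Delta$, every run of radius $\Delta$ from $U$ consists of proximal steps with $0\le\alpha_k\le t_k^{2/3}$.

Both lemmas are proved in the Appendix.

## 5 Examples and scope

**Near the threshold.** The modulus $u\log(e/u)$ guarantees convergence, while $u\log^2(e^2/u)$ does not. The counterexample for the second modulus has a gradient that is locally Hölder of every order below one.

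**Quadratic rewards.** Let $f$ be a strongly convex quadratic with minimizer $a^*$, and let $c=1$. By (3), $P_k$ grows linearly and $P_k(\mu_k-a^*)$ is constant. The gap is $O(1/k)$ for every condition number, so quadratic test problems do not reveal Theorem 2(b).

**Initialization.** The policies in $U$ are narrow, with the optimum many standard deviations away. Narrowness alone cannot cause failure, by Theorem 1(a). The method is affine invariant, so a change of action coordinates puts any prescribed initial Gaussian in the open set of Theorem 1(b).

**Gradient steps.** Using $(g_k,H_k)$ in (3) gives a Riemannian gradient step with a retraction. By Lemma 3(a), both lower bounds hold for this method with any constant step size.

**Relation to the original guarantee.** Our example does not contradict the assertion that limit points are critical. Since $\Sigma_k\to0$, the iterates have no limit point in the manifold. Our lower bounds concern the KL penalty, and we make no such claim for the Wasserstein penalty.

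## 6 Conclusion

For Gaussian KL updates on concave rewards in dimension at least three, Osgood's condition is exactly what turns stationarity into optimality. Strong concavity, exact subproblem solutions, bounded adaptive trust regions and a fixed slowdown of the covariance do not remove the obstruction. With Lipschitz gradients, the worst-case convergence exponent is of order $1/\kappa$. We have not determined the threshold in dimensions one and two.

## Appendix

### 1. Proof of Lemma 1

In terms of the mean and the Cholesky factor, $F$ is convex and bounded below. In the same variables, $\mathrm{KL}_c(\cdot,\theta_k)$ is strictly convex with compact sublevel sets. This gives existence, uniqueness and continuity in $\alpha_k$. Setting the derivatives to zero and using (1) gives (3). Comparison with $\theta=\theta_k$ gives the first inequality in (4).

By (3), $\Sigma_{k+1}\preceq\Sigma_k$, so the eigenvalues $\lambda_i$ of $\Sigma_{k+1}P_k$ lie in $(0,1]$. Also $c\alpha_k\Sigma_{k+1}H_{k+1}=I-\Sigma_{k+1}P_k$. Hence

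$$\alpha_k^2\|\operatorname{grad}F(\theta_{k+1})\|^2\le(\mu_{k+1}-\mu_k)^\top P_k(\mu_{k+1}-\mu_k)+\tfrac1{2c}\sum_i(1-\lambda_i)^2 .$$

Since $(1-\lambda)^2\le2(\lambda-1-\log\lambda)$ on $(0,1]$, the right side is at most $2\mathrm{KL}_c(\theta_{k+1},\theta_k)$. ∎

### 2. Proof of Lemma 2

In this proof and the next, $C$ and the constants in $O(\delta)$ depend only on $c,d,\Omega$. Constants $B$ may also depend on $\delta$ and $\psi$.

For a constant $A_0$, we write $A(s)\simeq A_0$ if $A-A_0$ becomes arbitrarily small when first $\Omega$ and then $\delta$ are chosen small. This is meant uniformly in $s$ and in the profile. It includes all derivatives used below, which involve at most ten derivatives of $\psi$.

**A moving frame.** Put $\ell=R'/R$. The quantities $\ell$, $R''/R$ and $Y''/Y'$ are $O(\delta)$, as are their derivatives. Moreover $YY'=-bR^2$ and $Y'^2=b^2\psi R^2$. So the right side of (6) is $(b+O(\delta))R^2>0$, and $\varphi'=\Omega+O(\delta)$. Expanding in polar coordinates shows that (6) is equivalent to

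$$\Gamma\cdot\Gamma''=\Gamma\cdot\Gamma'+(1+c)|\Gamma'|^2. \tag{7}$$

Let $E(s)$ be the matrix with columns

$$e_1=\Gamma',\qquad e_2=(-\Omega^2X,0,0),\qquad e_3=(-i\Omega^2X,0,0),$$

followed by $\Omega^2R$ times the coordinate vectors of $\mathbb R^{d-3}$. The columns $e_2,\dots,e_d$ are horizontal, orthogonal and of length $\Omega^2R$. The height component of $e_1$ is $-b\sqrt\psi R$. Hence

$$\|E^{-1}\|\le C/(R\sqrt\psi). \tag{8}$$

Let $u_1,\dots,u_d$ be the standard basis. Put $\varepsilon=\Omega^2R^2$ and $N=E^{-1}E'$. We have $X'=(\ell+i\varphi')X$ and $X''=(-\Omega^2+O(\delta))X$. Thus $e_1'-(Y''/Y')e_1$ is horizontal and equals $e_2$ up to $O(\delta)$ multiples of $e_2,e_3$. Also

$$e_2'=\ell e_2+\varphi'e_3,\qquad e_3'=\ell e_3-\varphi'e_2,\qquad e_j'=\ell e_j\quad(j\ge4).$$

These formulas give

$$N\simeq u_2u_1^\top,\qquad G:=E^\top E/\varepsilon\simeq u_1u_1^\top,\qquad E^\top\Gamma/\varepsilon\simeq-(2+c)u_1-u_2. \tag{9}$$

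**The precision.** Define a symmetric matrix $\Pi_*$ by

$$\Pi_*\Gamma'=-\Gamma,\qquad \Pi_*\Gamma''=-\Gamma-(1+c)\Gamma',\qquad e_i^\top\Pi_*e_j=\varepsilon\,\mathbf 1_{i=j}\quad(i,j\ge3). \tag{10}$$

By (9), the vectors $\Gamma',\Gamma'',e_3,\dots,e_d$ form a basis. The only entry prescribed twice is $\Gamma'^\top\Pi_*\Gamma''$, and its two values agree by (7). From (9) and (10),

$$Q:=E^\top\Pi_*E/\varepsilon\simeq\begin{pmatrix}2+c&1\\1&1\end{pmatrix}\oplus I_{d-2}. \tag{11}$$

In particular, $\Pi_*\succ0$.

Put $H_*=(\Pi_*+\Pi_*')/c$. Differentiating the first equation of (10) and using the second gives $H_*\Gamma'=\Gamma'$. Let $W=E^\top H_*E/\varepsilon$, and define $\mathcal LD=2\ell D-N^\top D-DN$ for symmetric $D$. Then

$$cW=Q+Q'+\mathcal LQ\simeq\operatorname{diag}(c,1,\dots,1). \tag{12}$$

The matrix $K=W-G$ therefore satisfies $Ku_1=0$ exactly, and $K\simeq c^{-1}\operatorname{diag}(0,1,\dots,1)$. It is uniformly positive definite on $u_1^\perp$.

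**The groove.** For $\xi\in u_1^\perp$, let $\Phi(s,\xi)=\Gamma(s)+E(s)\xi$. This is a smooth coordinate system on the slab $Y_\infty<y<1$. Its Jacobian is $E\,[u_1+N\xi,u_2,\dots,u_d]$, and $(N\xi)_1=0$. So, for $|\xi|\le1$, the inverse Jacobian obeys the bound (8). Since $R$ and $\psi$ have logarithmic derivatives $O(\delta)$, the derivatives of $\Phi^{-1}$ through order four are at most $Be^{C\delta s}$ there.

Let $s_*\ge1$ be large. Take a smooth cutoff $\chi$ that equals one when $s\ge s_*+1$ and $|\xi|\le\frac12$, and vanishes when $s\le s_*$ or $|\xi|\ge1$. Its derivative bounds can be taken independent of $s_*$. Define

$$w=e^{-\sqrt\delta s},\qquad v=\varepsilon w^2,\qquad Z=\big(\chi\,\varepsilon wK^{1/2}\xi,\ v\big),\qquad p=|Z|-v .$$

Set $p=0$ outside the slab. Then $p\ge0$, and $p$ vanishes wherever $\chi$ does.

On $|\xi|\le1$, the map $Z$ and its $(s,\xi)$-derivatives through order four are at most $C\varepsilon w$. Its derivatives in $a$ are therefore at most $Be^{(C\delta-\sqrt\delta)s}\le Be^{-\sqrt\delta s/2}$. The same bound follows for $p$ and $\nabla p$. Hence $p$ is $C^1$ across $y=Y_\infty$, and (a) holds for large $s_*$.

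With $\hat Z=Z/|Z|$,

$$\nabla^2p=\frac{(\partial_aZ)^\top(I-\hat Z\hat Z^\top)\,\partial_aZ}{|Z|}+\Big(\sum_i\hat Z_i\nabla^2Z_i-\nabla^2v\Big).$$

The second term has norm at most $\frac12$ when $s\ge s_*$ and $s_*$ is large. The first is positive semidefinite. By (8) and $|Z|\ge v$, its norm is at most

$$\frac{C\varepsilon^2w^2}{R^2\psi\cdot\varepsilon w^2}\le\frac C\psi .$$

This proves (b). It also gives $\nabla^2f\succeq\frac12I$ off a hyperplane. Since $f$ is $C^1$, it is $\frac12$-strongly convex. Differentiating further and using $|Z|\ge v$ gives

$$\|\nabla^jp\|\le Be^{C\sqrt\delta s}\quad\text{at height }Y(s),\qquad j\le4. \tag{13}$$

Near the curve, for $s>s_*+1$, we have

$$p=\tfrac12\varepsilon\,\xi^\top K\xi+O(|\xi|^4). \tag{14}$$

Thus $\nabla f(\Gamma)=\Gamma$ and $E^\top\nabla^2f(\Gamma)E/\varepsilon=G+K=W$, that is, $\nabla^2f(\Gamma)=H_*$. Together with (10) and the definition of $H_*$, this proves (c). ∎

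### 3. Proof of Lemma 3

**Coordinates.** Write

$$\mu=\Phi(s,\xi),\qquad \Pi=\varepsilon E^{-\top}(Q+D)E^{-1},\qquad z=(\xi,D).$$

By (12), system (5) becomes

$$\begin{aligned}(u_1+N\xi)\dot s+\dot\xi&=-(Q+D)^{-1}E^\top\nabla f(\mu)/\varepsilon,\\ \dot D&=cE^\top\nabla^2f(\mu)E/\varepsilon-Q-D-\dot s\,(cW-Q+\mathcal LD).\end{aligned} \tag{15}$$

At $z=0$ we have exactly $\dot s=1$ and $\dot z=0$.

To linearize, we need the cubic Taylor term of $p$. Fix $s$ and write $a=\Gamma(s)+E(s)\zeta$. The transverse coordinate of $a$ is

$$\big(\zeta-\tfrac12\zeta_1^2Nu_1-\zeta_1N\zeta_\perp\big)_\perp+O(|\zeta|^3),$$

where $\perp$ denotes projection onto $u_1^\perp$. By (14), the cubic term of $p/\varepsilon(s)$ is

$$\tfrac12\zeta_1\zeta^\top(K'+2\ell K)\zeta-\zeta^\top K\big(\tfrac12\zeta_1^2Nu_1+\zeta_1N\zeta_\perp\big)\simeq-\frac{\zeta_1^2\zeta_2}{2c}.$$

Its Hessian at $\zeta=\xi$ is a linear function $T[\xi]\simeq-(\xi_2/c)u_1u_1^\top$. With $\dot s=1+\rho$, the linearization of (15) is

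$$\rho u_1+\dot\xi=-N\xi-Q^{-1}(W\xi+Du_1),\qquad \dot D=cT[\xi]-D-\mathcal LD+\rho(Q-cW).$$

**Linear stability.** Write this system as $\dot z=A(s)z$. By (9), (11) and (12), $A(s)\simeq A_0$, where $A_0$ is given by

$$\rho=\frac{\xi_2/c+D_{12}-D_{11}}{1+c},$$

$$\begin{aligned}\dot\xi_2&=-\xi_2/c-D_{12}-\rho,&\dot\xi_j&=-\xi_j/c-D_{1j}&&(j\ge3),\\ \dot D_{11}&=-D_{11}+2D_{12}-\xi_2+2\rho,&\dot D_{1j}&=-D_{1j}+D_{2j}&&(j\ge3),\\ \dot D_{12}&=-D_{12}+D_{22}+\rho,&\dot D_{ij}&=-D_{ij}&&(i,j\ge2).\end{aligned}$$

This system is block triangular. Outside the block $(\xi_2,D_{11},D_{12})$, its eigenvalues are $-1$ and $-1/c$. The eigenvalues of that block are the roots of

$$c(1+c)\lambda^3+2(1+c)^2\lambda^2+(1+c)(6+c)\lambda+3(2+c).$$

All coefficients are positive, and $2(1+c)^2(6+c)>3c(2+c)$. By the Routh–Hurwitz criterion, all roots have negative real part.

There are therefore an inner product and $\nu\in(0,\frac1{10}]$, depending only on $c,d$, with $\langle z,A_0z\rangle\le-4\nu|z|^2$. We use its norm for $z$. Choose $\Omega$ and $\delta$ small enough that

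$$\langle z,A(s)z\rangle\le-3\nu|z|^2. \tag{16}$$

**The induction.** Let $(s_k,z_k)$ be the coordinates of $(\mu_k,P_k/t_k)$, and define the open set

$$U=\{\theta_0:\ |z_0|<t_0^{-\nu},\ |s_0-\log t_0|<\tfrac12\}.$$

We show by induction that

$$|z_k|\le t_k^{-\nu},\qquad |s_k-\log t_k|\le1. \tag{17}$$

Assume (17) up to $k$. Put $t=t_k$ and $h=\alpha_k/t\le t^{-1/3}$. Write $\tilde O(x)$ for a quantity bounded by $Bt^{C\sqrt\delta}x$, with $B$ independent of $t_0$, $k$, $\theta_0$ and the step sizes. Only finitely many constants $C$ occur. We take $\delta$ so small that $C\sqrt\delta<\nu/2$ for all of them.

By (8) and (11), $\|\Pi_k^{\pm1}\|=\tilde O(1)$. Hence $\|\Sigma_{k+1}\|\le\|\Sigma_k\|=\tilde O(1/t)$. Since $|\nabla p|\le1$, we have $|g_{k+1}|\le|\mu_{k+1}|+1$, and (3) gives

$$|\mu_{k+1}-\mu_k|=\tilde O(h).$$

By (1), $\|H_{k+1}\|\le1+\sqrt d\,\|P_{k+1}\|^{1/2}$. Inserting this into (3) gives

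$$\|P_{k+1}\|\le C(\|P_k\|+\alpha_k+\alpha_k^2)=\tilde O(t^{4/3}).$$

For $\mu\in\{\mu_k,\mu_{k+1}\}$ and every $a\in\mathbb R^d$,

$$\nabla f(a)-\nabla f(\mu)-\nabla^2f(\mu)(a-\mu)=\tilde O(|a-\mu|^2). \tag{18}$$

Indeed, on a ball about $\mu$ of radius $B^{-1}t^{-C\sqrt\delta}$, the coordinate $s$ stays within one of $s_k$. There (18) follows from (13) and Taylor's theorem. Outside this ball, the left side is at most $2+\tilde O(|a-\mu|)$, which again gives (18).

Substitute (18) into (1). Since $\|P_{k+1}\|^{1/2}\|\Sigma_{k+1}\|=\tilde O(t^{-1/3})$, we obtain

$$g_{k+1}=\nabla f(\mu_k)+\tilde O(t^{-1/3}),\qquad H_{k+1}=\nabla^2f(\mu_k)+\tilde O(t^{-1/3}). \tag{19}$$

The same estimates hold for $(g_k,H_k)$, directly from (18) at $\mu_k$. So the rest of the induction covers both versions of (3).

We have $\Pi_{k+1}-\Pi_k=h(cH_{k+1}-\Pi_k)/(1+h)$. By (19), the increment of $(\mu,\Pi)$ is $h$ times the vector field (5), up to an error $\tilde O(ht^{-1/3})$. Along this increment, the first two derivatives of the map $(\mu,\Pi)\mapsto(s,z)$ are $\tilde O(1)$. By (13), so are the second $z$-derivatives of the vector field (15). Therefore

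$$z_{k+1}=z_k+hA(s_k)z_k+\tilde O(ht^{-2\nu}),\qquad s_{k+1}=s_k+h+\tilde O(ht^{-\nu}).$$

For large $t_0$, inequality (16) gives

$$|z_{k+1}|\le(1-2\nu h)t^{-\nu}+Bht^{-3\nu/2}\le(1-\nu h)t^{-\nu}\le t_{k+1}^{-\nu}.$$

The total change of $s_j-\log t_j$ up to step $k+1$ is at most

$$B\sum_{j\le k}\alpha_jt_j^{-1-\nu/2}\le4B\int_{t_0}^\infty x^{-1-\nu/2}\,dx<\tfrac12$$

for large $t_0$. This proves (17), and hence (a). On $U$ we also have

$$\mathcal E\le\tfrac12(1+4\delta+d\,t_0^{-1/2})+\tfrac18\le1 .$$

**Trust regions.** Suppose (17) holds at step $k$, and consider the proximal step of size $\alpha=t^{2/3}$. By (17) and (19), its gradient is $g=\Gamma(s_k)+\tilde O(t^{-\nu})$. Also $|\Gamma(s_k)|\ge Y(s_k)\ge B^{-1}t^{-C\delta}$. The divergence of this step is therefore at least

$$\tfrac12\alpha^2g^\top\Sigma_kg\ge B^{-1}t^{1/3-C\sqrt\delta}>\Delta$$

when $t_0$ is large.

By (4), the divergence tends to zero as $\alpha\to0$. So, for $\Delta_k\in(0,\Delta]$, continuity gives some $\alpha_k<t^{2/3}$ whose proximal point has divergence exactly $\Delta_k$. Any point of the trust region with no larger value of $F$ also solves (2), and hence equals that proximal point. The case $\Delta_k=0$ is a step of size zero. Induction proves (b). ∎

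### 4. Proof of Theorem 1

**(a)** Put $\alpha=1/\beta$ and $\sigma_k^2=\lambda_{\min}(\Sigma_k)$. By (4),

$$\sum_k\sigma_k^2|g_k|^2<\infty,\qquad \operatorname{tr}(\Sigma_kH_k)\to0 .$$

The means are bounded, because $f(\mu_k)\le F(\theta_0)$. For a minimizer $a^*$, convexity and (1) give

$$\mathcal E(\theta_k)\le\mathbb E\big[\nabla f(a)\cdot(a-a^*)\big]=g_k\cdot(\mu_k-a^*)+\operatorname{tr}(\Sigma_kH_k).$$

Suppose the nonincreasing sequence $\mathcal E(\theta_k)$ has a positive limit. Then $|g_k|$ is eventually bounded away from zero. So $\sum_k\sigma_k^2<\infty$ and $\sigma_k\downarrow0$.

Let $\Sigma\succeq\sigma^2I$ with $\sigma\le1$, and let $e$ be a unit vector. Decompose the action as $a'+\sigma ne$, where $n$ is a scalar standard normal independent of $a'$. Gaussian integration by parts gives

$$e^\top He=\sigma^{-1}\mathbb E\big[n\big(\partial_ef(a'+\sigma ne)-\partial_ef(a')\big)\big]\le2B\,\omega(\sigma)/\sigma .$$

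Here we split the increment into at most $1+|n|$ pieces of length at most $\sigma$.

By (3), for large $k$,

$$\sigma_{k+1}^{-2}-\sigma_k^{-2}\le2Bc\alpha\,\omega(\sigma_{k+1})/\sigma_{k+1}.$$

Multiplying by $\sigma_k^2\sigma_{k+1}^2/(\sigma_k+\sigma_{k+1})$ gives $\sigma_k-\sigma_{k+1}\le Bc\alpha\,\omega(\sigma_{k+1})\sigma_k^2$. Hence

$$\int_{\sigma_{k+1}}^{\sigma_k}\frac{du}{\omega(u)}\le Bc\alpha\,\sigma_k^2 .$$

Summing over $k$ shows that $\int_0^1du/\omega(u)$ is finite, a contradiction.

**(b)** Put $\lambda=\sqrt\delta/2$ and $\psi_0(s)=e^{-\lambda s}/\omega(e^{-\lambda s})$. Concavity of $\omega$ makes $\psi_0$ nonincreasing, and

$$\int_0^\infty\psi_0=\frac1\lambda\int_0^1\frac{du}{\omega(u)}<\infty.$$

Define

$$\psi(s)=\eta\int_0^\infty\psi_0(x)\operatorname{sech}\big(\delta'(s-x)\big)\,dx.$$

Each derivative of $\operatorname{sech}$ is bounded by a constant times $\operatorname{sech}$. So a small $\delta'$ gives the derivative bounds of a profile. The function $\psi$ is bounded, integrable and tends to zero. Choose $\eta>0$ so small that $\psi\le\delta$ and $Y_\infty^2\ge\frac12$. Integrating over $[s-1,s]$ shows that $\psi(s)\ge\frac\eta2\psi_0(s)$ for $s\ge1$.

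Take $f$ from Lemma 2. To check its modulus, let $|a-a'|=u\in(0,1]$ and $s_u=\lambda^{-1}\log(1/u)$. Lemma 2(b) gives

$$|\nabla p|\le Bu\ \text{ on }\{y\le Y(s_u)\},\qquad \|\nabla^2p\|\le\frac B{\psi_0(s_u)}=\frac{B\,\omega(u)}u\ \text{ on }\{y\ge Y(s_u)\}.$$

Splitting the segment from $a$ to $a'$ at height $Y(s_u)$ yields

$$|\nabla f(a)-\nabla f(a')|\le u+2Bu+B\omega(u).$$

Since $u\le\omega(u)/\omega(1)$, Assumption 1 holds.

Let $a_\infty=(0,0,Y_\infty)$. Because $R\to0$, the support of $p$ meets the hyperplane $y=Y_\infty$ only at $a_\infty$. So $f$ is smooth elsewhere, and $\nabla f(a_\infty)=a_\infty\ne0$.

Apply Lemma 3 with $t_0$ large in terms of $\Delta$ and with $t_0^{2/3}\ge1/\beta$. For all the iterations in the theorem,

$$1\ge\mathcal E(\theta_0)\ge\mathcal E(\theta_k)\ge f(\mu_k)\ge\tfrac12Y_\infty^2\ge\tfrac14 .$$

Under a constant penalty $t_k\to\infty$, so Lemma 3(a) gives $\mu_k\to a_\infty$ and $\Sigma_k\to0$. ∎

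### 5. Proof of Theorem 2

**(a)** Put $\alpha=1/\beta$, $\mathcal E_k=\mathcal E(\theta_k)$ and $q=1/(c\kappa)<1$. Since $mI\preceq H_k\preceq\kappa mI$, equation (3) gives

$$c\alpha mk\,I\preceq P_k\preceq(\|P_0\|+c\alpha\kappa mk)I .$$

The function $F(\cdot,\Sigma_k)$ is $m$-strongly convex. Its value at the minimizer of $f$ is at most $\min f+\frac12\kappa m\operatorname{tr}\Sigma_k\le\min f+B/k$. Therefore $|g_k|^2\ge2m(\mathcal E_k-B/k)$. By (4), with $k_0=1+\|P_0\|/(c\alpha\kappa m)$,

$$\mathcal E_k-\mathcal E_{k+1}\ge\frac q{k+k_0}\Big(\mathcal E_{k+1}-\frac B{k+1}\Big).$$

Let $V_k=\prod_{j<k}\big(1+q/(j+k_0)\big)$, which is of order $k^q$. Then

$$V_{k+1}\mathcal E_{k+1}\le V_k\mathcal E_k+O(k^{q-2}).$$

The errors are summable, so $\mathcal E_k=O(k^{-q})$.

**(b)** For $\kappa\ge\max\{4,4C_0/\delta\}$, use the constant profile $\psi=4C_0/\kappa$. The function of Lemma 2 is $\frac12$-strongly convex, and its gradient is $(1+\kappa/4)$-Lipschitz. Its condition number is at most $2+\kappa/2\le\kappa$.

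Apply Lemma 3 as in the proof of Theorem 1(b). The bound $\alpha_k\le t_k^{2/3}$ gives $t_k\le(t_0^{1/3}+k/3)^3$. Since $Y(s)=e^{-b\psi s}$,

$$\mathcal E(\theta_k)\ge\tfrac12Y(1+\log t_k)^2=\tfrac12(e\,t_k)^{-2b\psi}\ge B^{-1}k^{-24bC_0/\kappa}\qquad(k\ge1).$$

Take $C_1=\max\{4,\ 4C_0/\delta,\ 24bC_0\}$. ∎
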